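# Optimal Return Gaps for Multi-Agent Decision Tree Extraction via Unbalanced Growth

Claude

*Autonomous unpublished manuscript*

## Abstract

Decision trees (DTs) make reinforcement learning policies easier to inspect, at some cost in return. For $n$ agents with $L$ leaves each, Chen et al. (2024) state a return gap of order $nQ_{\max}\sqrt{\epsilon/\log L}$, where $\epsilon$ is an average cosine distance. We show that this bound cannot hold with an absolute constant. We then determine the optimal rate when $Q_{\max}$ is replaced by a smoothness constant $B$ of the action-value function. If the gradient of that function is $\alpha$-Hölder and each agent has boundedly many actions, the worst-case gap for $n\ge2$ hyperplane trees with $L$ leaves and depth $D$ has order
$$\frac{nB}{\sqrt{\log L}}\,\min\Big\{1,\Big(\frac{n}{\log D}\Big)^{\alpha/2}\Big\}.$$
The constants do not depend on the dimension or the number of observations. Growing the trees from a clustering gains a further factor $\sqrt\epsilon$, up to a term that vanishes with $D$. For smooth critics and fixed $n$, the rate improves from $1/\sqrt{\log L}$ to $1/\log L$. No scheme with $L$ labels per agent does better, and balanced trees cannot reach this rate.

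## 1 Introduction

Deep reinforcement learning produces strong policies that are hard to audit. A common remedy is to replace each agent's network by a DT [3, 4], which raises the question of how much return a tree of a given size must lose.

The RGMDT framework of Chen et al. [1] addresses this question for cooperative teams. It treats leaves as clusters of local observations and grows one hyperplane tree per agent. Its main result, Theorem 4.4, states for balanced trees that
$$J(\pi^*)-J(\mathcal T^L)\le O\Big(nQ_{\max}\sqrt{\epsilon/(\log_2(L+1)-1)}\Big).\tag{1}$$
Two problems remain. (1) The decay in $L$ is asserted after an analysis of one growth step, and it fails without further hypotheses. (2) There is no lower bound, so the best rate and the best tree shape are unknown.

**Our key idea** is to compress twice. A shallow tree first approximates each agent's features. The remaining error matters only along gradients of the critic, so a second tree compresses it along those directions. An agent does not know the relevant gradient, which depends on the other agents' observations. We therefore cover all joint gradients with one ordered dictionary, and each agent scans its own block of that dictionary. The scans produce long paths but few leaves, and the gains of the two stages multiply.

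Our **contributions** are as follows.

1. We give a counterexample to (1), and prove its rate with a regularity constant in place of $Q_{\max}$ (Proposition 4.2 and Theorem 4.3).
2. We improve that rate, up to a quadratic improvement in its dependence on $\log L$ (Theorem 4.4).
3. We prove a matching lower bound in the number of agents, number of leaves, depth and smoothness (Theorem 4.5).

## 2 Related Work

**Return Guarantees for Compressed Policies.** VIPER [3] extracts a tree by imitation, and MAVIPER [4] extends the method to teams. Neither gives a rate in the number of leaves. State abstraction [5] bounds the loss in terms of a given within-cluster error. RGMComm [2] states an $O(nQ_{\max}\sqrt\epsilon)$ gap for discrete messages, with no explicit rate in the alphabet size. The closest work is [1], whose policy model and clustering viewpoint we adopt.

**Approximation by Trees and Quantizers.** Cattaneo, Chandak and Klusowski [6] obtain squared error $O(1/K)$ for depth-$K$ oblique regression trees on ridge expansions, and faster rates under further assumptions. Li, Lin and Xu [7] bound the error of linear leaves by the squared cell diameter. In these works one tree sees every coordinate, whereas each of our trees sees one agent's observation. Distributed functional quantization [8] shares this restriction, but treats scalar sources at high resolution.

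**Tools.** Our first stage resembles variable-length gradient quantization [10]. The second is a form of matching pursuit [11], and the use of a list of corrections as a message appears in [12]. As a covering estimate, it parallels the dual Sudakov inequality [13]. The dictionary comes from Talagrand's convex hull theorem [14]. What we add is a realization by separate local trees under both size and depth constraints, together with the matching lower bound.

## 3 Preliminaries and Problem Formulation

Throughout, $\log=\log_2$, vector norms are Euclidean, and $C,c,C_1$ are positive absolute constants. The values of $C$ and $c$ may change between occurrences.

**Model.** There are $n$ agents with finite joint observation space $\Omega=\prod_j\Omega_j$ and finite joint action space $A$. Put $m=n+\log|A|$. As in the analysis of [1], the joint observation is Markov, with kernel $P$, reward $R$ and initial law $\mu$.

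For a stationary policy $\pi$, let $d^\pi$ be the normalized discounted visitation law if $\gamma<1$, and the Cesàro limit law if $\gamma=1$. The return is $J(\pi)=\mathbb E_{d^\pi}R(o,\pi(o))$, so $\gamma=1$ gives the average return used in [1]. Fix a solution of
$$Q^*(o,a)+g=R(o,a)+\gamma\sum_{o'}P(o'|o,a)V^*(o'),\qquad V^*(o)=\max_aQ^*(o,a).\tag{2}$$
For $\gamma<1$ we take $g=0$. For $\gamma=1$ we assume a solution exists, as it does in every communicating model. The oracle $\pi^*$ is greedy for $Q^*$, and $\Delta(o,a)=V^*(o)-Q^*(o,a)$.

**Tree Policies.** Observation $o_j$ has an encoding $x_j\in\mathbb R^{d_j}$ with $\|x_j\|\le1$. Each internal node of agent $j$'s tree tests an affine inequality in $x_j$. In a *tree policy* $\mathcal T$, each agent's action is a deterministic function of its own observation and the leaves reached by all agents. This is our reading of $\mathcal T_i(a_i|o_i,\mathcal T_{-i})$ in [1].

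**Clustering and Growth.** A *seed* consists of one tree per agent and a center for every leaf. Let $\bar x_j$ be the center of the seed leaf containing $x_j$, and let $v_j=x_j-\bar x_j$. Define
$$\epsilon=\frac1n\sum_j\mathbb E_{d^{\mathcal T}}\tfrac12\|v_j\|^2,\qquad \epsilon_{\max}=\max_{j,o_j}\tfrac12\|v_j\|^2 .$$
For unit vectors, $\frac12\|x_j-\bar x_j\|^2$ is the cosine distance. Normalized action-value vectors and centers therefore make $\epsilon$ the seed's average cosine distance in the sense of [1]. Scaled raw observations are another admissible encoding.

An *$(L,D)$-growth* replaces each seed leaf by a subtree with at most $L$ leaves and depth at most $D$. We always take integers $L\ge4$ and $\log L\le D\le L$. The *trivial seed* has one leaf per agent with center $0$. It satisfies $\epsilon_{\max}\le1/2$, and its growths are exactly the trees with at most $L$ leaves and depth at most $D$.

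**Regularity.** Let $\alpha\in[0,1]$. A problem is *$(B,\alpha)$-regular* if
$$Q^*(o,a)=h(o)+F_a(z),\qquad z=(W_1x_1,\dots,W_nx_n),\qquad\|W_j\|_F\le1,$$
where $h$ is arbitrary, each $F_a$ is continuously differentiable, and
$$\|\nabla F_a(z)\|\le B\sqrt n,\qquad \|\nabla F_a(z)-\nabla F_a(z')\|\le B\sqrt n\,\Big(\frac{\|z-z'\|}{\sqrt n}\Big)^{\alpha}\tag{3}$$
on the convex set $Z=\prod_j\{W_jx:\|x\|\le1\}$.

This describes a critic with one linear encoder per agent, followed by any network with a bounded Hölder gradient. The scaling makes $B$ a per-agent quantity: a sum of $n$ one-agent terms with gradient norms and Hölder constants at most $B$ satisfies (3). Every finite problem with injective encodings is $(B,1)$-regular for some finite $B$, by taking $W_j=I/\sqrt{d_j}$ and interpolating with polynomials.

## 4 Theoretical Results and Methodology

We begin with the performance difference identity [9]. Complete proofs of all statements are in the Appendix.

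**Lemma 4.1 (Policy Change Lemma).** *Every tree policy satisfies $J(\pi^*)-J(\mathcal T)=\mathbb E_{d^{\mathcal T}}\Delta(o,\mathcal T(o))$.*

The next result shows that the parameters in (1) cannot by themselves give the stated decay.

**Proposition 4.2.** *For every $L$ there is a two-agent problem in which every policy with $L$ leaves per agent has return gap at least $1/2$, although $Q_{\max}\sqrt\epsilon\le1$ with both quantities defined as in [1].*

With $B$ in place of $Q_{\max}$, shallow trees do attain the rate in (1).

**Theorem 4.3 (Impact of Shallow Growth).** *For every $(B,\alpha)$-regular problem and every seed, there is a growth of depth at most $\frac12\log L$ and a tree policy with*
$$J(\pi^*)-J(\mathcal T)\le96\,nB\sqrt{\frac{\epsilon+\epsilon_{\max}L^{-1/8}}{\log L}}.$$

Our main theorem goes beyond this rate.

**Theorem 4.4 (Impact of Unbalanced Growth).** *For every $(B,\alpha)$-regular problem, every seed and all $L,D$, there is an $(L,D)$-growth and a tree policy with*
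$$J(\pi^*)-J(\mathcal T)\le C\,nB\sqrt{\frac{\epsilon+\epsilon_{\max}D^{-1/64}}{\log L}}\;\min\Big\{1,\Big(\frac{n+\log|A|}{\log D}\Big)^{\alpha/2}\Big\}.\tag{4}$$

**Proof Sketch.**

*Step 1: Reducing the feature error.* A shallow tree leaves agent $j$ with a residual of norm about $\|v_j\|/\sqrt{\log L}$.

*Step 2: Covering the joint gradients.* Up to a small error, all gradients lie in the convex hull of $0$ and vectors $b_1,\dots,b_M$. Here $M\le D^{1/16}$, and $\|b_i\|$ decays like $1/\sqrt{\log(i+1)}$.

*Step 3: Compressing the residual.* Each agent estimates its residual along its block of $b_i$, with relative error about $\sqrt{\log(i+1)/\log D}$.

*Step 4: Combining the agents.* The factors involving $i$ cancel, and Cauchy–Schwarz combines the agents' errors. The estimate holds at every joint observation, so it can be averaged under the resulting policy's own visitation law.

**Theorem 4.5 (Matching Lower Bound).** *Let $n\ge2$, $B>0$, $\alpha\in[0,1]$ and $\epsilon_0\in(0,\frac12]$. For all $L,D$ there is a $(B,\alpha)$-regular average-return problem with $|A|=2$, and a seed with $\epsilon_0/3\le\epsilon\le\epsilon_{\max}=\epsilon_0$, such that every tree policy on every $(L,D)$-growth satisfies*
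$$J(\pi^*)-J(\mathcal T)\ge c\,nB\sqrt{\frac{\epsilon_0}{\log L}}\;\min\Big\{1,\Big(\frac{n}{\log D}\Big)^{\alpha/2}\Big\}.\tag{5}$$
*For $\epsilon_0=\frac12$ the seed can be trivial. For $D=L$ the problem can be chosen so that (5) holds even if each seed leaf is partitioned arbitrarily into $L$ parts.*

**Proof Sketch.** Half of the agents observe high-dimensional vectors. The other half jointly observe an address that selects a direction and a threshold. The correct action compares the vectors' average projection with the threshold. A counting argument gives $D^{O(1)}$ directions along which every large leaf is wide on average. Their addresses can be placed far apart, which keeps the critic smooth.

**Remark 4.6.** When $\log|A|=O(n)$, (4) and (5) agree up to constants. Our policies evaluate $\pi^*$ at one representative observation per leaf. Agent $i$ therefore needs labels only from agents whose observations $\pi_i^*$ uses. If the oracle is decentralized, the trees need no communication.

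## 5 Constructing Decision Trees with Optimal Return Gaps

Put $\rho=\sqrt{2\epsilon_{\max}}$. If $\rho=0$, the seed determines every encoding and the gap is zero, so assume $\rho>0$.

**Shallow Growth in the Singular Basis.** Fix an agent and a seed leaf, and drop the index $j$. If $L<256$, make no split and output $\hat y=0$. Otherwise let $k=\lfloor\frac18\log L\rfloor$. Take a singular value decomposition $W=\sum_i\sigma_ip_iq_i^\top$ with decreasing $\sigma_i$. Put $y_i=\sigma_i\langle q_i,v\rangle$, with zero terms beyond the rank.

1. Test the signs of $y_1,\dots,y_k$. On each branch, these $|y_i|$ and their sum $S=\sum_{i\le k}|y_i|$ are now linear in $v$.
2. Test $S>\rho/2,\ S>\rho/4,\dots,S>2^{-k}\rho$ until one succeeds. Let $\beta$ be twice that threshold, or $2^{-k}\rho$ if none succeeds.
3. For each $i\le k$, test $|y_i|>t\beta/k$ for $t=1,2,\dots$ until one fails. Let $t_i$ be the number of successes.

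Output $\hat y=\sum_{i\le k}\operatorname{sign}(y_i)\,t_i(\beta/k)p_i$. Discard branches that no $v$ with $\|v\|\le\rho$ reaches.

**Lemma 5.1.** *This tree has depth at most $\frac12\log L$, and for $\|v\|\le\rho$,*
$$\|Wv-\hat y\|\le\frac{12(\|v\|+L^{-1/16}\rho)}{\sqrt{\log L}}.$$

**A Shared Gradient Dictionary.** Write $\lambda_i=\log(i+1)$.

**Lemma 5.2.** *There is an absolute $C_1\ge1$ with the following property. For every $(B,\alpha)$-regular problem and $\eta\in(0,1]$, there are vectors $b_1,\dots,b_M$ with*
$$\log(M+1)\le C_1m/\eta^2,\qquad\|b_i\|\le CB\eta^{\alpha-1}\sqrt{nm/\lambda_i},$$
*such that every $\nabla F_a(z)$, $z\in Z$, is within distance $B\sqrt n\,\eta^\alpha$ of $\operatorname{conv}\{0,b_1,\dots,b_M\}$.*

**Unbalanced Growth by Scanning.** Fix vectors $u_1,\dots,u_M$ of norm at most one, a radius $r>0$ and an integer $H\ge1$. On input $e$, start from $\hat e=0$ and $\tau=r$. In each round, test
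$$\sigma\langle u_i,e-\hat e\rangle>\tau\sqrt{\lambda_i}\qquad(i=1,\dots,M,\ \ \sigma=\pm1)$$
in order, stopping at the first success.

- If $(i,\sigma)$ succeeds, add $\sigma\tau\sqrt{\lambda_i}\,u_i$ to $\hat e$. The round has charge $\lambda_i$.
- If all tests fail, save $\tilde e=\hat e$ and halve $\tau$. The round has charge $1$.

Stop when the total charge is at least $H$, and output the last saved $\tilde e$ (zero if there is none). The path determines $\hat e$ and $\tau$, so every test is affine in $e$.

**Lemma 5.3.** *This tree has at most $8^H(M+1)^3$ leaves and depth at most $2MH$. For $\|e\|\le r$ and every $i$,*
$$|\langle u_i,e-\tilde e\rangle|\le3\sqrt{\lambda_i/H}\,\big(\|e\|+2^{-H/4}r\big).$$

**The Multi-Agent Policy.** Split each dictionary vector into agent blocks, $b_i=(b_{i1},\dots,b_{in})$. Agent $j$ first runs the shallow tree. It then scans $e_j=W_jv_j-\hat y_j$ against the vectors $u_{ij}=b_{ij}/\|b_{ij}\|$, with $u_{ij}=0$ for a zero block. In each nonempty final leaf, choose a representative $\hat o_j$ minimizing $\|v_j\|$. The team plays
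$$\mathcal T(o)=\pi^*(\hat o_1,\dots,\hat o_n).\tag{6}$$
The parameters are set in Appendix A.4.

## 6 Evaluation and Results

Our evaluation is analytical. Take the trivial seed, $n\ge2$ and $\log|A|=O(n)$. Theorems 4.4 and 4.5 give the following worst-case orders, each with matching upper and lower bounds. The last column fixes $n$ and $B$ and lets $\delta\to0$.

| Setting | Return gap divided by $B$ | $\log L$ needed for gap $\delta$ |
|---|---|---|
| $\alpha=0$, any tree shape | $n/\sqrt{\log L}$ | $\delta^{-2}$ |
| $\alpha=1$, balanced trees | $\min\{n/\sqrt{\log L},\ n^{3/2}/\sqrt{\log L\log\log L}\}$ | $\delta^{-2}/\log(1/\delta)$ |
| $\alpha=1$, any tree shape | $\min\{n/\sqrt{\log L},\ n^{3/2}/\log L\}$ | $\delta^{-1}$ |
| $\alpha=1$, arbitrary $L$-valued labels | $\min\{n/\sqrt{\log L},\ n^{3/2}/\log L\}$ | $\delta^{-1}$ |

For smooth critics, the rate in (1) is thus optimal exactly in the range $\log L=O(n)$. Beyond that range, unbalanced hyperplane trees improve on it and match unrestricted clustering.

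## 7 Conclusion and Future Works

We determined the worst-case return gap of multi-agent hyperplane trees over regular critics, jointly in team size, leaves, depth and smoothness. The bounds use $B$, which can be much larger than $Q_{\max}$; Proposition 4.2 shows that some change to (1) is necessary. They concern the construction of Section 5 rather than the SVM procedure of [1], and we have not optimized constants or running time. The lower bound covers deterministic stationary policies under the average return. The sharp rates for a fixed discount factor and for $\log|A|\gg n$ remain open.

## Appendix A: Theoretical Proofs

### A.1 Proofs for Lemma 4.1 and Proposition 4.2

*Proof of Lemma 4.1.* For every $\gamma\le1$, the visitation law satisfies $d^\pi=(1-\gamma)\mu+\gamma d^\pi P^\pi$. Averaging (2) under $d^\pi$ gives
$$\mathbb E_{d^\pi}\Delta(o,\pi(o))=g+(1-\gamma)\mathbb E_\mu V^*-J(\pi).$$
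The left side vanishes for $\pi^*$. Subtract the identity for $\pi^*$ from the identity for $\mathcal T$. ∎

*Proof of Proposition 4.2.* Let $K=2L$. Agent 1 has one action and observes a fresh uniform $o\in\{1,\dots,K\}$ at every step. Agent 2 has one observation and $K$ actions. The reward is $-\mathbf 1\{a\ne o\}$, so $Q^*=R$ and $g=0$ solve (2) for every $\gamma$. Given one of $L$ labels, agent 2 is correct with probability at most $1/2$. The gap is therefore at least $1/2$.

In [1], $Q_{\max}$ is the largest norm of a visitation-weighted action-value vector, and $\epsilon$ averages the cosine distances of these vectors to their cluster means. Agent 1's vector is $\mathbf e_o-\mathbf 1$, of norm $\sqrt{K-1}$. A cluster $S$ has mean $\mathbf 1_S/|S|-\mathbf 1$. Its cosine with each member is
$$\sqrt{\frac{K-2+1/|S|}{K-1}}\ \ge\ 1-\frac1{K-1}.$$
Agent 2 has a single vector, of norm at most one, which equals its cluster mean. Hence $Q_{\max}=\sqrt{K-1}$ and $\epsilon\le1/(K-1)$. ∎

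### A.2 Proofs for Lemma 5.1 and Theorem 4.3

*Proof of Lemma 5.1.* If $L<256$, use $\|Wv\|\le\|v\|$ and $12/\sqrt{\log L}\ge1$.

Otherwise, Cauchy–Schwarz gives $S\le\|W\|_F\|v\|\le\|v\|\le\rho$. Step 2 therefore ensures
$$S\le\beta\le\max\{2S,2^{-k}\rho\}.$$
Step 3 ensures $t_i\beta/k\le|y_i|\le(t_i+1)\beta/k$, so $\sum_it_i\le k$. The depth is at most $k+k+2k\le\frac12\log L$.

Since $\sigma_{k+1}^2\le1/k$, we have $\|Wv-\hat y\|^2\le(\beta^2+\|v\|^2)/k$. The error is thus at most $3(\|v\|+2^{-k}\rho)/\sqrt k$. The claim follows from $k\ge\frac1{16}\log L$. ∎

*Proof of Theorem 4.3.* Use only the shallow trees, with policy (6). Write $z$ and $\hat z$ for the features of $o$ and $\hat o$. Since $\mathcal T(o)$ maximizes $F_a(\hat z)$,
$$\Delta(o,\mathcal T(o))\le2\max_a|F_a(z)-F_a(\hat z)|.\tag{7}$$
Define
$$r_j(o_j)=12(\|v_j\|+L^{-1/16}\rho)/\sqrt{\log L}.$$
Lemma 5.1 gives $\|e_j(o_j)\|\le r_j(o_j)$, and the choice of representative gives $r_j(\hat o_j)\le r_j(o_j)$. The two observations share a seed center and an output $\hat y_j$. Consequently
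$$z_j-\hat z_j=e_j(o_j)-e_j(\hat o_j),\qquad\|z_j-\hat z_j\|\le2r_j(o_j).\tag{8}$$
By (3), (7) and (8), $\Delta(o,\mathcal T(o))\le4B\sqrt n\,(\sum_jr_j^2)^{1/2}$. Also
$$\sum_j\mathbb E_{d^{\mathcal T}}r_j^2\le576\,n(\epsilon+\epsilon_{\max}L^{-1/8})/\log L.$$
Jensen's inequality and Lemma 4.1 finish the proof. ∎

### A.3 Proofs for Lemmas 5.2 and 5.3

Let $w(U)=\mathbb E\sup_{u\in U}\langle G,u\rangle$, where $G$ is a standard Gaussian vector. We use four known facts about finite sets. See [15] for the Gaussian inequalities in (a)–(c).

- **(a) Sudakov minoration.** If $U$ is $\delta$-separated, then $\delta\sqrt{\log|U|}\le Cw(U)$.
- **(b) Sudakov–Fernique comparison.** If $f$ is $\kappa$-Lipschitz on $U$, then $w(f(U))\le\kappa w(U)$.
- **(c) Gaussian concentration.** If $U_1,\dots,U_p$ lie in the ball of radius $r$ about $0$, then $w(\bigcup_iU_i)\le\max_iw(U_i)+r\sqrt{2\ln p}$.
- **(d) Talagrand [14].** If $0\in U$, there are vectors $b_1,b_2,\dots$ with $\|b_i\|\le Cw(U)/\sqrt{\log(i+1)}$ such that $U$ lies in the closed convex hull of $\{0,b_1,b_2,\dots\}$.

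*Proof of Lemma 5.2.* First, $w(Z)=\sum_j\mathbb E\|W_j^\top G_j\|\le n$. Let $\mathcal N$ be a maximal $\eta\sqrt n$-separated subset of $Z$. By (a), $\log|\mathcal N|\le Cn/\eta^2$. Put
$$U=\{0\}\cup\{\nabla F_a(\xi):a\in A,\ \xi\in\mathcal N\}.$$
Maximality and (3) show that every gradient on $Z$ is within $B\sqrt n\,\eta^\alpha$ of $U$.

Separation and (3) make each $\nabla F_a$ Lipschitz on $\mathcal N$ with constant $B\eta^{\alpha-1}$. By (b) and (c),
$$w(U)\le Bn\eta^{\alpha-1}+B\sqrt{2n\ln(|A|+1)}\le3B\eta^{\alpha-1}\sqrt{nm}.$$

Apply (d) and project the vectors onto the span of $U$, which has dimension at most $|U|-1$. The set $\{0,b_1,b_2,\dots\}$ is compact, so its convex hull is closed. By Carathéodory's theorem, each point of $U$ is a convex combination of at most $|U|$ of its elements.

Keep only the vectors used, in their original order (keep one zero vector if $U=\{0\}$). Indices can only decrease, so the norm bounds survive. Finally,
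$$M\le|U|^2\le(2|A||\mathcal N|)^2,$$
which gives $\log(M+1)\le C_1m/\eta^2$. ∎

*Proof of Lemma 5.3.* Every round has charge at least one and uses at most $2M$ tests. This proves the depth bound.

To count leaves, give an outcome of charge $\lambda$ the weight $8^{-\lambda}$. The outcomes of one round have total weight at most
$$\tfrac18+2\sum_{i\ge1}(i+1)^{-3}<1.$$
By induction over rounds, the sum of $8^{-\text{total charge}}$ over all leaves is at most one. Each leaf has total charge below $H+\lambda_M$. There are therefore at most $8^H(M+1)^3$ leaves.

Now let $\|e\|\le r$. All tests in the first round fail, so an estimate is saved. Let $\tau_*$ be the final value of $\tau$. The last failed round used $2\tau_*$, so
$$|\langle u_i,e-\tilde e\rangle|\le2\tau_*\sqrt{\lambda_i}\quad\text{for all }i.$$
A success with index $i$ at threshold $\tau\ge\tau_*$ decreases $\|e-\hat e\|^2$ by at least
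$$2\tau^2\lambda_i-\tau^2\lambda_i\|u_i\|^2\ge\tau_*^2\lambda_i.$$
If the successful rounds carry charge at least $H/2$, it follows that $\tau_*\le\sqrt{2/H}\,\|e\|$. Otherwise at least $H/2$ rounds fail, and $\tau_*\le2^{-H/2}r$. Both cases give the claim, because $\sqrt H\,2^{-H/4}\le3/2$. ∎

### A.4 Proof for Theorem 4.4

If $\log D<16C_1m$, the minimum in (4) is bounded below by an absolute constant, and Theorem 4.3 suffices. Otherwise use both stages with
$$\eta^2=\frac{16C_1m}{\log D}\le1,\qquad H=\Big\lfloor\frac{\log D}{16}\Big\rfloor\ge\frac{\log D}{32},\qquad r=\frac{24\rho}{\sqrt{\log L}}.$$
Lemma 5.1 ensures $\|e_j\|\le r$ for all observations. On each shallow leaf, $e_j$ is affine in $x_j$, so all tests are admissible.

*Size.* We have $D\ge2^{16}$, and Lemma 5.2 gives $M+1\le D^{1/16}$. Each scanning tree has at most $D^{3/8}\le\sqrt L$ leaves and depth at most $2D^{1/8}\le D/2$. The shallow tree has at most $\sqrt L$ leaves and depth at most $D/2$. Their composition is an $(L,D)$-growth.

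*Error.* Equations (7) and (8) remain valid for the new representatives. Put $s_j=r_j(o_j)+2^{-H/4}r$ and $s=(s_1,\dots,s_n)$. Then $\|z-\hat z\|\le2\|s\|$.

The observations $o_j$ and $\hat o_j$ share the output $\tilde e$. Applying Lemma 5.3 to both gives
$$|\langle u_{ij},z_j-\hat z_j\rangle|\le6\sqrt{\lambda_i/H}\;s_j.$$
Multiply by $\|b_{ij}\|$ and sum over $j$. Cauchy–Schwarz and Lemma 5.2 yield
$$|\langle b_i,z-\hat z\rangle|\le6\sqrt{\lambda_i/H}\,\|b_i\|\,\|s\|\le CB\sqrt n\,\eta^{\alpha-1}\sqrt{m/H}\,\|s\|\le CB\sqrt n\,\eta^\alpha\|s\|,$$
where the last step uses $m/H\le2\eta^2$. The same bound holds for every vector in $\operatorname{conv}\{0,b_1,\dots,b_M\}$.

By the mean value theorem, $F_a(z)-F_a(\hat z)=\langle\nabla F_a(\xi),z-\hat z\rangle$ for some $\xi\in Z$. This gradient is within $B\sqrt n\,\eta^\alpha$ of that convex hull. Together with (7), this gives
$$\Delta(o,\mathcal T(o))\le CB\sqrt n\,\eta^\alpha\|s\|\qquad\text{for every }o\in\Omega.$$

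Finally, $s_j\le36(\|v_j\|+D^{-1/128}\rho)/\sqrt{\log L}$, so
$$\mathbb E_{d^{\mathcal T}}\|s\|^2\le Cn(\epsilon+\epsilon_{\max}D^{-1/64})/\log L.$$
Jensen's inequality and Lemma 4.1 give (4). ∎

### A.5 Proof for Theorem 4.5

Let $d=\lceil8\ln L\rceil$ and $Y=\{\pm d^{-1/2}\}^d$. Call $S\subseteq Y$ *large* if $|S|\ge|Y|/L$. For $u\in Y$, define the width
$$\operatorname{wd}_S(u)=\max_{y\in S}\langle u,y\rangle-\min_{y\in S}\langle u,y\rangle\in[0,2].$$

*Step 1: Finding directions in which large leaves are wide.* Let $S$ be large, let $u$ be uniform on $Y$, and let $X$ be the Hamming distance from $u$ to $S$. The bounded differences inequality gives
$$1/L\le\Pr(X=0)\le\exp(-2(\mathbb EX)^2/d),$$
so $\mathbb EX\le d/4$. Since $\max_{y\in S}\langle u,y\rangle=1-2X/d$, symmetry gives
$$\mathbb E\operatorname{wd}_S(u)\ge1.\tag{9}$$

Halfspaces have VC dimension $d+1$. By the Sauer–Shelah lemma, they cut out at most $(2^d+1)^{d+1}\le2^{(d+1)^2}$ subsets of $Y$. Thus at most $2^{D(d+1)^2}$ subsets can occur as leaves of depth at most $D$.

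Draw $N=8D(d+1)^2$ independent uniform directions. For a fixed large set, Hoeffding's inequality shows that the average width is below $1/2$ with probability at most $e^{-N/8}$. By a union bound, we can fix $u_1,\dots,u_N$ such that
$$\frac1N\sum_{i=1}^N\operatorname{wd}_S(u_i)\ge\frac12\tag{10}$$
for every large leaf $S$ of depth at most $D$. Since $d\le7D$ and $D\ge2$, we have $\ln(9N)\le C\log D$.

If $D=L$, use all $N=2^d$ directions instead. The bound $\ln(9N)\le C\log D$ still holds, and (9) gives (10) for *every* large set. The remaining steps then apply to arbitrary partitions.

*Step 2: Defining observations and seeds.* There are $p=\lfloor n/2\rfloor$ *payload* agents and $q=\lceil n/2\rceil$ *address* agents. One address agent chooses $a\in\{\pm1\}$, and every other agent has one action. Put $\rho=\sqrt{2\epsilon_0}\le1$ and $t=\lceil8\ln(9N)/q\rceil$. Then
$$t\le C\max\{1,(\log D)/n\},\qquad t\le Cd.\tag{11}$$

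A payload agent observes $x_j=\rho y_j$ with $y_j\in Y$, and has $W_j=I/\sqrt d$. Its seed is one leaf with center $0$. An address agent observes $x_j\in\{\pm t^{-1/2}\}^t$ and has $W_j=I/\sqrt t$. Its seed tests all $t$ signs and uses the observations themselves as centers.

Under every policy, $\epsilon_{\max}=\epsilon_0$ and $\epsilon=p\epsilon_0/n\ge\epsilon_0/3$. If $\epsilon_0=1/2$, we may instead give every agent the trivial seed, with $\epsilon=\epsilon_{\max}=1/2$. The argument below does not use the address agents' trees.

A Hamming ball of radius $qt/4$ occupies at most an $e^{-qt/8}$ fraction of $\{\pm1\}^{qt}$. Greedy selection therefore gives $9N$ joint addresses at pairwise Hamming distance at least $qt/4$. Their feature vectors have coordinates $\pm1/t$, so they are at Euclidean distance at least $2\kappa$, where $\kappa=\frac12\sqrt{q/t}$. Index these vectors as $\zeta_{i,\theta}$, with $i\le N$ and $\theta\in\{-1,-\frac34,\dots,\frac34,1\}$.

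*Step 3: Building a regular critic.* Let $\chi(v)=(1-\|v\|^2)_+^3$. This function is $C^2$, with gradient norm at most $6$ and Hessian operator norm at most $30$. Define
$$\ell_{i,\theta}(z)=\sum_{j\text{ payload}}\langle u_i,z_j\rangle-\frac{p\rho\theta}{\sqrt d},\qquad f(z)=\sum_{i,\theta}\chi\Big(\frac{z_{\rm address}-\zeta_{i,\theta}}\kappa\Big)\ell_{i,\theta}(z).$$
The bump supports have disjoint interiors, so at most one term contributes to $f$ and its first two derivatives at any point.

On $Z$ we have $|\ell_{i,\theta}|\le2p/\sqrt d$ and $\|\nabla\ell_{i,\theta}\|=\sqrt p$. By (11), $|\ell_{i,\theta}|/\kappa\le C\sqrt n$. The product rule now gives
$$\|\nabla f\|\le C\sqrt n,\qquad\|\nabla^2f\|_{\rm op}\le C\sqrt n/\kappa\le C\sqrt t.$$
Since $Z$ is convex,
$$\|\nabla f(z)-\nabla f(z')\|\le C\sqrt n\min\Big\{1,\sqrt t\,\frac{\|z-z'\|}{\sqrt n}\Big\}\le C\sqrt n\,t^{\alpha/2}\Big(\frac{\|z-z'\|}{\sqrt n}\Big)^\alpha.$$
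Hence $F_a=a\Lambda f$ satisfies (3) with $\Lambda=cBt^{-\alpha/2}$, for a small absolute $c$. Set $Q(o,a)=F_a(z)$, $V=\max_aQ$ and $\Delta=V-Q$.

*Step 4: Forcing a mistake.* Fix any growth and tree policy. For each payload agent, let $S_j\subseteq Y$ correspond to its largest leaf. This set is large. By (10), some $i$ satisfies $\sum_j\operatorname{wd}_{S_j}(u_i)\ge p/2$.

On $\prod_jS_j$, the function $\frac1p\sum_j\langle u_i,y_j\rangle$ takes values in $[-1,1]$, and its extreme values differ by at least $1/2$. Choose a grid point $\theta$ within $1/8$ of their midpoint. Consider the two joint observations with address $\zeta_{i,\theta}$ and payloads attaining these extremes. At these observations, $f$ has opposite signs and absolute value at least $p\rho/(8\sqrt d)$.

The acting agent has the same observation and receives the same labels in both cases, so it takes the same action. At one of the two observations,
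$$\Delta(o,\mathcal T(o))\ge\delta:=\frac{\Lambda p\rho}{4\sqrt d}.\tag{12}$$

*Step 5: Turning the mistake into a return gap.* Define the dynamics independently of the policy. If $\Delta(o,a)\ge\delta$, the observation stays at $o$. Otherwise the next observation is uniform on $\Omega$. Take any $\mu$ and set
$$R(o,a)=Q(o,a)-\sum_{o'}P(o'|o,a)V(o').$$
The model is communicating, and $Q^*=Q$, $g=0$ solve (2) with $\gamma=1$.

By (12), every tree policy has an absorbing observation with $\Delta\ge\delta$. From every observation where its action has $\Delta<\delta$, it enters the set of such absorbing observations in one step with probability at least $1/|\Omega|$. Thus $d^{\mathcal T}$ is supported on that set, and Lemma 4.1 gives
$$J(\pi^*)-J(\mathcal T)\ge\delta\ge c\,nB\,t^{-\alpha/2}\sqrt{\epsilon_0/\log L}.$$
Substituting (11) proves (5). ∎
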